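# How many iterations does adaptive importance sampling need? Extreme quantiles of stochastic black box computer models with a constant-factor metamodel

Claude

*Autonomous unpublished manuscript*

**Abstract**

Adaptive importance sampling alternates between running a simulator and revising the sampling density. This study determines how much accuracy is lost in quantile estimation when only $K$ iterations are allowed. We consider a stochastic simulator with a continuous output distribution, and a metamodel that gives its conditional failure probabilities to within a known constant factor. The budget is $n$ runs and the target failure probability is $\alpha\le1/2$. Error is measured on the failure probability scale, at fixed confidence, relative to an oracle benchmark for the same simulator. For $n\le1/\alpha$, the smallest worst-case error ratio has the order of the square root of the $K$-fold iterated logarithm of $n$. Hence $\log^*n$ iterations, up to an additive constant, are necessary and sufficient for a bounded ratio. We also find the order for all larger budgets. Two iterations suffice once $n$ is of order $\alpha^{-2}$, and no fixed number suffices for growing budgets of smaller order. The lower bound covers every procedure. It holds even if the input is scalar, the output increases stochastically with it, and the metamodel is accurate to 1%.

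**KEYWORDS**

limited adaptivity, minimax lower bound, Monte Carlo sampling, reliability

## 1 | INTRODUCTION

Structures such as wind turbines are designed against loads that are exceeded with a small prescribed probability. These loads are often estimated with a stochastic simulator, which returns a random output $Y$ at an input $\mathbf X$ with known density $p$. The user can choose the input but has no access to the noise inside the simulator. With $s(\mathbf x;y)=\mathbb P(Y>y\mid\mathbf X=\mathbf x)$, the probability of exceedance (POE) and the target quantile are

$$P(y)=\int s(\mathbf x;y)p(\mathbf x)\,d\mathbf x,\qquad y_\alpha=\inf\{y:P(y)\le\alpha\}.\tag{1}$$

A good importance sampling (IS) density depends on the unknown $y_\alpha$. Pan, Byon, Ko, and Lam (2020) address this with adaptive stochastic importance sampling (A-SIS). They assume that a good metamodel for $s$ is available, and they repeatedly move the threshold in the IS density to the current quantile estimate. Their theory lets the number of iterations $K$ tend to infinity. Their experiments use 25 iterations and 2500 runs for $\alpha=10^{-4}$.

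This raises a question: *once a good metamodel is available, how many iterations are needed at all?* The runs of one iteration can be executed in parallel, so $K$ determines the elapsed time on a large cluster. Classical asymptotics suggest that two iterations are enough, one to locate the quantile and one to sample for it. With $n<1/\alpha$ runs, however, those asymptotics need not apply.

We answer the question, up to constants, for continuous output distributions and metamodels that are correct to within a known factor $\Lambda>1$. Let $\Pi_K(n,\alpha)$ be the smallest worst-case ratio of the error of a $K$-iteration procedure to an oracle benchmark (Section 3.1 gives the definition). Put

$$L_1(t)=\max\{1,\ln t\},\qquad L_{k+1}(t)=L_1(L_k(t)),$$

and let $\log^*t$ be the least $k$ with $L_k(t)=1$. Table 1 states the result.

**TABLE 1** Order of $\Pi_K(n,\alpha)^2$ for $\alpha\le1/2$, with constants depending only on $\Lambda$

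| | $n\le1/\alpha$ | $1/\alpha\le n\le1/\alpha^2$ | $n\ge1/\alpha^2$ |
|---|---|---|---|
| $K=1$ | $L_1(n)$ | $L_1(1/\alpha)$ | $L_1(1/\alpha)$ |
| $K\ge2$ | $L_K(n)$ | $L_K(1/(n\alpha^2))$ | $1$ |

In the worst case, the two-stage picture thus becomes correct only at about $\alpha^{-2}$ runs, the square of the crude Monte Carlo scale. Below that budget, each additional iteration replaces the overhead by its logarithm. The upper bound needs no smoothness in the input and does not depend on its dimension.

Section 2 reviews earlier work, and Section 3 presents the algorithm and the matching bounds. Sections 4 and 5 analyze two examples, and Section 6 summarizes. All proofs are in the Appendix.

## 2 | BACKGROUND AND LITERATURE REVIEW

### 2.1 | Importance sampling with stochastic computer models

Choe, Byon, and Chen (2015) derive the variance-minimizing density for estimating a POE, and Ko and Byon (2022) examine the choice between new inputs and replications. Building on the former, A-SIS spends $n_T$ runs at iteration $k$ on inputs drawn from

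$$\widetilde q\propto p\sqrt{\widetilde s}\,\sqrt{\frac1{n_T}+\Big(1-\frac1{n_T}\Big)\widetilde s},\qquad \widetilde s=(1-2\delta_k)\,s(\cdot;\theta)+\delta_k.\tag{2}$$

Here $\theta$ is the current quantile estimate and $\delta_k\in[0,1/2)$ is a defensive term. Pan et al. (2020) establish consistency and asymptotic variance reduction over crude Monte Carlo.

Variance can misrepresent the error that is typically observed. Chatterjee and Diaconis (2018) therefore study the absolute error of IS by truncation, and Bai, Huang, Lam, and Zhao (2021) argue for probabilistic efficiency criteria. We adopt this viewpoint.

### 2.2 | Adaptive importance sampling

Egloff and Leippold (2010) prove consistency of adaptive IS quantile estimators. The closest optimality result is that of He, Jiang, Lam, and Fu (2024). They update the sampler after every observation and attain the asymptotic variance that is available when the quantile is known. They also use a minimax comparison to explain why a fixed sampler can be worse. For a fixed expectation, Chen and Choe (2019) show that two stages attain the oracle variance asymptotically.

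These results hold the problem fixed as the budget grows. They give neither guarantees that are uniform in $\alpha$ nor lower bounds for procedures with two or more iterations.

### 2.3 | Limited adaptivity

Iterated logarithms occur in other problems with few rounds of feedback. Agarwal, Agarwal, Assadi, and Khanna (2017) obtain $\log^*$ round complexity for selecting the most biased coins, and Peng and Yang (2026) obtain an iterated-logarithm trade-off for pooled measurements. In those problems a list of candidates is given, and the overhead depends on its size. Our problem has one scalar target, and the candidates are scales of accuracy created by the budget.

Our lower bound follows the general idea of round elimination (Miltersen, Nisan, Safra, & Wigderson, 1998). Our algorithm combines mixture sampling (Owen & Zhou, 2000) with a choice of scale in the spirit of Lepski (1990).

## 3 | METHODOLOGY

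### 3.1 | Formulation and oracle benchmark

Throughout, $0<\alpha\le1/2$. A metamodel is a known conditional survival function $g(\mathbf x;y)$, and $G(y)=\int g(\mathbf x;y)p(\mathbf x)\,d\mathbf x$.

**Assumption 1** *$P$ and $G$ are continuous.*

**Assumption 2** *For a known $\Lambda>1$, we have $g/\Lambda\le s\le\Lambda g$ at every $(\mathbf x,y)$.*

A *$K$-iteration procedure* knows $p$, $g$, $\Lambda$, $\alpha$ and $n$. In each of at most $K$ iterations, it chooses a list of inputs using earlier outputs and its own randomization. It then observes an independent output for each entry. Inputs may be repeated, and at most $n$ runs are made in total. The procedure returns an arbitrary estimate $\widehat y$. Its error is $|P(\widehat y)-\alpha|$, the amount by which a design with resistance $\widehat y$ misses the required failure probability.

For real $\nu\ge1$, define

$$\psi_\nu(u)=\min\{u,\sqrt{u/\nu}\},\qquad R_\nu=\int\psi_\nu(s(\mathbf x;y_\alpha))\,p(\mathbf x)\,d\mathbf x.\tag{3}$$

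Our benchmark is $R_n$. An oracle that draws $n$ inputs from the density proportional to $p\,\psi_n(s(\cdot;y_\alpha))$ estimates $P(y_\alpha)$ with mean absolute error at most $3R_n$, by Lemma 1 below.

A standard two-point argument shows that this order cannot be improved when the hidden noise matters. Fix $\eta\le\min\{1/8,\,1-1/\Lambda\}$ with $1/\eta$ a positive integer, and let

$$\kappa=1-\alpha^{-1}\int s(\mathbf x;y_\alpha)^2p(\mathbf x)\,d\mathbf x.$$

This is the probability that an input which produced a failure does not produce one when it is run again.

**Proposition 1** *Let $s$ have continuous $P$, and take $g=s$. There is a simulator $s'$ satisfying Assumptions 1 and 2 with the following property. Under $s$ or under $s'$, any procedure with $n$ runs and any number of iterations has error at least $\eta\kappa R_n/3$ with probability at least $3/8$. Here $\kappa$ and $R_n$ refer to $s$.*

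We define $\Pi_K(n,\alpha)$ as the infimum of the numbers $C$ such that, for every $(p,g)$, some $K$-iteration procedure achieves

$$\mathbb P\big(|P(\widehat y)-\alpha|\le CR_n\big)\ge3/4$$

for every simulator satisfying Assumptions 1 and 2. The benchmark $R_n$ is that of the true simulator. The results are expressed through

$$M=\begin{cases}\min\{n,\,1/\alpha\},&K=1,\\ \min\{n,\,1/(n\alpha^2)\},&K\ge2,\end{cases}\qquad L=L_K(M).\tag{4}$$

### 3.2 | Adaptive importance sampling

Define

$$Z(y)=\int\psi_\nu(g(\mathbf x;y))\,p(\mathbf x)\,d\mathbf x,\qquad q_\theta(\mathbf x)=\frac{p(\mathbf x)\,\psi_\nu(g(\mathbf x;\theta))}{Z(\theta)}.$$

We allow $\theta=-\infty$, where $g=s=1$. If $m$ inputs are drawn independently from a density $q$ and each is run once, the POE estimator is

$$\widehat P(y)=\frac1m\sum_{i=1}^m\mathbb I(Y_i>y)\frac{p(\mathbf X_i)}{q(\mathbf X_i)}.\tag{5}$$

**Lemma 1** *Suppose that Assumption 2 holds, $Z(\theta)>0$, and $q\ge\lambda q_\theta$ for some $\lambda>0$. Then for every $y\ge\theta$,*

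$$\mathbb E|\widehat P(y)-P(y)|\le\Lambda Z(\theta)\Big(2+\sqrt{\nu/(\lambda m)}\Big).$$

From now on $\nu=n/L$, unless stated otherwise. Under Assumption 1, $Z$ decreases continuously from $\nu^{-1/2}$ to $0$. Let $B=2\Lambda^2$, and choose thresholds $-\infty=\theta_0<\theta_1<\cdots$ with

$$Z(\theta_j)=z_j:=\nu^{-1/2}B^{-j}.$$

We call $j$ a *level*. The unknown level $j^*$ with $\theta_{j^*}\le y_\alpha<\theta_{j^*+1}$ identifies the density that we would like to use. Put

$$t_j=\max\{1,\nu z_j\},\qquad\Delta_j=t_jz_j,\qquad W(I)=\sum_{j\in I}1/t_j,$$

$$I_1=\{j\ge0:\ \alpha/(\Lambda\sqrt\nu)\le z_j\le B\Lambda\psi_\nu(\alpha)\}.$$

**Lemma 2** *Suppose that Assumptions 1 and 2 hold.*

*(a) We have $j^*\in I_1$ and $|I_1|\le3+\ln\min\{n,1/\alpha\}$.*

*(b) If $K\ge2$, then $W(I_1)\le6L_1(M)$.*

*(c) For all $j\ge0$, $P(\theta_j)-P(\theta_{j+1})\ge\Delta_j/(4\Lambda^2)$.*

A single iteration has to spread its budget over all levels in $I_1$. Suppose instead that $J$ candidate levels each receive a fraction $J^{-2}$ of the budget. The noise then grows by a factor of about $J$, which the geometric decay of $z_j$ overcomes within $O(\ln J)$ levels. Thus one cheap iteration reduces $J$ candidates to $O(\ln J)$.

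By part (c), levels with $z_j>1/\nu$ are more widely separated and need even less effort. This explains the weights $1/t_j$ and the transition at $n\approx\alpha^{-2}$.

**Algorithm 1.** Quantile estimation with at most $K$ iterations

*Initialization:* Compute the thresholds and $I_1$ from the metamodel. Set $k=1$.

1. If $k=K$ or $|I_k|<64$, go to Step 4.
2. Set $W_k=\max\{64,W(I_k)\}$. Draw $\lfloor n/W_k\rfloor$ inputs from $\sum_{j\in I_k}q_{\theta_j}/(t_jW(I_k))$, and compute (5) from these runs.
3. Let $\widehat j$ be the largest $j\in I_k$ with $\widehat P(\theta_j)+2\Lambda W_k^2\Delta_j\ge\alpha$, or $\min I_k$ if there is none. With $w_k=\lceil3\ln W_k\rceil+5$, set
$$I_{k+1}=\{j\in I_k:\ \widehat j-w_k<j\le\widehat j\}.$$
Increase $k$ by one and go to Step 1.
4. Spend the remaining runs on the density $|I_k|^{-1}\sum_{j\in I_k}q_{\theta_j}$, and compute (5) from these runs. Return
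$$\widehat y=\sup\{y\in\mathbb R:\ \widehat P(y)+250\Lambda^3Z(y)\ge\alpha\},$$
or $0$ if the set is empty.

### 3.3 | Finite-sample properties

The first theorem shows that $K$ iterations and $n$ runs match the benchmark for $n/L$ runs. At the stated confidence, the estimate also lies on the safe side of the quantile.

**Theorem 1** *Suppose that Assumptions 1 and 2 hold. For all $n,K\ge1$, Algorithm 1 uses at most $K$ iterations and $n$ runs. With probability at least $3/4$,*

$$0\le\alpha-P(\widehat y)\le750\Lambda^4R_{n/L}\le750\Lambda^4\sqrt L\,R_n.$$

The second theorem shows that no choice of densities, replications, batch sizes or estimator improves the factor $\sqrt L$.

**Theorem 2** *For all $\Lambda>1$, $n,K\ge1$ and $\alpha\le1/2$, there is a metamodel with uniform input on $[0,1]$ such that every $K$-iteration procedure has*

$$\mathbb P\Big(|P(\widehat y)-\alpha|\ge\frac{\eta^2}{30}\sqrt L\,R_n\Big)\ge\frac38$$

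*for some simulator satisfying Assumptions 1 and 2. The simulator can be chosen so that $s(x;y)$ is nondecreasing in $x$ for all $y$, and $s(x;y_\alpha)\le1/2$.*

The proof arranges failure modes in a tree of depth $K$. The exact frequency of each mode determines which of its subtrees contains the quantile. A mode's frequency can be learned only by concentrating runs on it, and this requires knowing the frequency of its parent. Each iteration therefore descends at most one generation. These simulators have $\kappa\ge1/2$, so they lie in the range where Proposition 1 justifies the benchmark.

**Corollary 1** *For all $n,K\ge1$ and $\alpha\le1/2$,*

$$\frac{\eta^2}{30}\sqrt{L_K(M)}\le\Pi_K(n,\alpha)\le750\Lambda^4\sqrt{L_K(M)}.$$

*In particular, the following hold for fixed $\Lambda$ along any sequence of problems with $n\to\infty$.*

*(a) If $n\le1/\alpha$, then $\Pi_K$ is bounded if and only if $K\ge\log^*n-O(1)$.*

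*(b) If $K\ge2$ is fixed, then $\Pi_K$ is bounded if and only if $n\alpha^2$ is bounded away from zero.*

**Remark 1** Higher confidence needs no additional iterations. The acceptable estimates in Theorem 1 form an interval. By Hoeffding's inequality, the median of $r$ independent parallel copies lies in it with probability at least $1-e^{-r/8}$.

**Remark 2** The constants were chosen to keep the proofs short. With these values, Steps 2 and 3 are triggered only at astronomically large budgets. The theorems identify orders of magnitude, and practical use would require tuning.

## 4 | EXAMPLE 1

Corollary 1 concerns the worst metamodel, and some familiar models are easier. Consider additive noise with a scalar log-concave input. This includes the Gaussian first example of Pan et al. (2020).

**Proposition 2** *Suppose that Assumptions 1 and 2 hold, $p$ is log-concave on $\mathbb R$, and $g(x;y)=\overline H(y-x)$ for a survival function $\overline H$. Then a one-iteration procedure achieves $0\le\alpha-P(\widehat y)\le750\Lambda^4R_n$ with probability at least $3/4$.*

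For such models the benchmark is reached without any adaptation. Iterations become necessary only when the attainable accuracy $Z(y)$ changes by many factors of $B$ across the plausible range of the quantile.

## 5 | EXAMPLE 2

Algorithm 1 replaces the family (2) by $q_\theta$. This example shows that changing only the schedule or the updating rule of A-SIS would not give Theorem 1. Let $Y=X+\xi$, where the input $X$ and the hidden noise $\xi$ are independent exponential variables with rates $1$ and $3/2$.

**Proposition 3** *In this model, $R_n\le6\alpha n^{-1/3}$. Suppose that a procedure with $n$ runs draws its inputs from densities (2), using the exact $s$, $n_T\le n$, and any adaptive choice of $\theta$ and $\delta_k$. If its estimate is at most the largest observed output, then for $1\le c<1/\alpha$,*

$$\mathbb P\big(P(\widehat y)<c\alpha\big)\le5n^{5/2}(c\alpha)^{1/4}.$$

The A-SIS estimates are order statistics, so they meet this condition. If $\alpha\to0$ and $n=o(\alpha^{-1/10})$, their ratio $P(\widehat y)/\alpha$ tends to infinity in probability. In the same model, Proposition 2 gives relative error $O(n^{-1/3})$ with probability at least $3/4$, uniformly in $\alpha$.

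## 6 | SUMMARY

For continuous output distributions and constant-factor metamodels, we have determined the worst-case cost of limiting quantile estimation to $K$ iterations. The result is sharp up to constants for every budget and every $\alpha\le1/2$. Very few iterations always suffice, but for growing budgets of smaller order than $\alpha^{-2}$ no fixed number does.

The analysis has three limitations. Assumption 2 requires relative accuracy in the conditional tails, and we give no guarantee when it fails. For nearly deterministic simulators, where $\kappa$ is small, Theorem 1 remains valid but errors below $R_n$ may be attainable. Finally, the hard metamodels depend on $n$, $\alpha$ and $K$. Determining the number of iterations that each individual metamodel requires remains open.

## APPENDIX: PROOFS AND DERIVATIONS

The function $\psi_\nu$ is nondecreasing and concave, with $\psi_\nu(0)=0$. Hence it is subadditive, and $\psi_\nu(cu)\le c\psi_\nu(u)$ for $c\ge1$. Also $u/\sqrt\nu\le\psi_\nu(u)\le u$ on $[0,1]$. In particular, $|Z(y)-Z(y')|\le|G(y)-G(y')|$.

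Put $Z_s(y)=\int p\,\psi_\nu(s(\cdot;y))$, so that $Z_s(y_\alpha)=R_\nu$. Assumptions 1 and 2 and Jensen's inequality give

$$Z/\Lambda\le Z_s\le\Lambda Z,\qquad\alpha/\sqrt\nu\le R_\nu\le\psi_\nu(\alpha).\tag{A1}$$

We also use the chain rule for the Kullback–Leibler divergence, the bound $\mathrm{KL}\le\chi^2$, and Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$. If two laws have $\mathrm{TV}\le1/4$ and their sets of acceptable estimates are disjoint, then under one of them the estimate is unacceptable with probability at least $3/8$.

### A1 | Proof of Proposition 1

Write $u=s(\mathbf x;y_\alpha)$. Where $u>0$, define $s'$ by multiplying the conditional law of $Y$ by

$$1+\eta(1-u)\psi_n(u)/u\ \text{ on }\{Y>y_\alpha\},\qquad1-\eta\psi_n(u)\ \text{ on }\{Y\le y_\alpha\}.$$

Leave the law unchanged where $u=0$. The multiplier has mean one and lies in $[1-\eta,1+\eta]\subset[1/\Lambda,\Lambda]$, so both assumptions hold.

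At any input, the $\chi^2$ divergence is $\eta^2(1-u)\psi_n(u)^2/u\le\eta^2/n$. Thus the laws of the full experiments have $\mathrm{KL}\le\eta^2$ and $\mathrm{TV}\le1/4$.

The POE $P'$ of $s'$ satisfies

$$\Gamma:=P'(y_\alpha)-\alpha=\eta\int p\,(1-u)\psi_n(u)\ge\eta\kappa R_n.$$

The inequality is Chebyshev's association inequality under the density $pu/\alpha$, since $1-u$ and $\psi_n(u)/u$ are both nonincreasing in $u$.

If $|P(y)-\alpha|<\Gamma/3$, then $|P'(y)-P'(y_\alpha)|<(1+\eta)\Gamma/3$, and so $P'(y)-\alpha>\Gamma/3$. Therefore no estimate has error below $\Gamma/3$ under both simulators. ∎

### A2 | Proof of Lemma 1

Write $g_\theta=g(\cdot;\theta)$ and $E=\{g_\theta\ge1/\nu\}$. For $y\ge\theta$ we have $s(\cdot;y)\le\Lambda g_\theta$. Split both $\widehat P(y)$ and $P(y)$ according to whether the input lies in $E$.

The two parts outside $E$ are nonnegative, and each has expectation at most $\Lambda\int_{E^c}p\,g_\theta\le\Lambda Z(\theta)$. They contribute at most $2\Lambda Z(\theta)$ to the mean absolute error.

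On $E$ the estimator is unbiased, with variance at most

$$\frac1m\int_E\frac{p^2s}{q}\le\frac{\Lambda Z(\theta)}{\lambda m}\int_Ep\sqrt{\nu g_\theta}\le\frac{\Lambda\nu Z(\theta)^2}{\lambda m}.$$

Take the square root and add the two contributions. ∎

### A3 | Proof of Lemma 2

(a) We have

$$z_{j^*}/B\le Z(y_\alpha)\le z_{j^*}.\tag{A2}$$

Together with (A1), this gives $j^*\in I_1$. The endpoints in the definition of $I_1$ have ratio $B\Lambda^2\min\{\nu,1/\alpha\}^{1/2}$. Since $B\ge\max\{2,\Lambda^2\}$, the bound on $|I_1|$ follows.

(b) The levels with $z_j>1/\nu$ contribute a geometric sum of at most $2$ to $W(I_1)$. The remaining levels satisfy $\alpha/(\Lambda\sqrt\nu)\le z_j\le1/\nu$, so there are at most $2+\ln^+(L/(n\alpha^2))$ of them. Also $W(I_1)\le3+\ln n$ by (a). As $L\le L_1(M)$, we obtain

$$W(I_1)\le4+\ln L+\ln^+M\le6L_1(M).$$

(c) Jensen's inequality, subadditivity and (A1) give

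$$\psi_\nu\big(P(\theta_j)-P(\theta_{j+1})\big)\ge Z_s(\theta_j)-Z_s(\theta_{j+1})\ge\frac{z_j}\Lambda-\frac{\Lambda z_j}B=\frac{z_j}{2\Lambda}.$$

The inverse of $\psi_\nu$ is $z\mapsto\max\{z,\nu z^2\}$, which yields the claim. ∎

### A4 | Proof of Theorem 1

Call an execution of Steps 2 and 3 a *screening iteration*.

**(1) Budget.** In a screening iteration, $64\le W_k\le|I_k|\le3+\ln n$. Hence $n\ge W_k$, and the iteration uses at least $n/(2W_k)$ runs. Moreover,

$$|I_{k+1}|\le3\ln W_k+6\le W_k/2.$$

Successive values of $W_k$ therefore decrease by a factor of at least two and remain at least $64$. On every sample path,

$$\sum_k1/W_k\le1/32,\tag{A3}$$

where the sum is over screening iterations. At least $31n/32$ runs remain for Step 4.

**(2) The final set has at most $64L$ levels.** For $K=1$ this follows from Lemma 2(a). It is immediate if screening stops because $|I_k|<64$.

Otherwise there are $K-1$ screening iterations, and $W_1\le64L_1(M)$ by Lemma 2(b). If $W_k\le64L_k(M)$, then

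$$|I_{k+1}|\le3\ln(64L_k(M))+6\le64L_{k+1}(M).$$

Since $W_{k+1}\le|I_{k+1}|$ whenever screening continues, induction gives $|I_K|\le64L$.

**(3) Screening retains $j^*$.** Condition on the history before a screening iteration with $j^*\in I_k$. Level $j$ has mixture weight at least $1/(t_jW_k)$, so Lemma 1 gives

$$\mathbb E|\widehat P(\theta_j)-P(\theta_j)|\le\Lambda z_j\big(2+W_k\sqrt{2t_j}\big)\le2\Lambda W_k\Delta_j,\qquad j\in I_k.$$

Let $j'=j^*+w_k$. By Markov's inequality, with conditional probability at least $1-2/W_k$, the bound

$$|\widehat P(\theta_j)-P(\theta_j)|\le2\Lambda W_k^2\Delta_j$$

holds at $j^*$, and also at $j'$ if $j'\in I_k$. We work on this event.

Because $P(\theta_{j^*})\ge\alpha$, level $j^*$ passes the test in Step 3. Thus $\widehat j\ge j^*$.

If $j'\notin I_k$, then $\widehat j<j'$, since $I_k$ is an interval of integers. If $j'\in I_k$, we use Lemma 2(c) at level $j^*+1$, together with $P(\theta_{j^*+1})\le\alpha$ and $\Delta_{j+1}\le\Delta_j/B$. This gives

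$$\widehat P(\theta_{j'})+2\Lambda W_k^2\Delta_{j'}\le\alpha-\Delta_{j^*+1}\Big(\frac1{4\Lambda^2}-\frac{4\Lambda W_k^2}{B^{w_k-1}}\Big)<\alpha.$$

The last inequality holds because $B^{w_k-1}\ge B^2\,2^{2+3\ln W_k}>16\Lambda^3W_k^2$. The test statistic is nonincreasing in $j$, so again $\widehat j<j'$.

Hence $j^*\in I_{k+1}$. Summing the conditional failure probabilities and using (A3), the probability that $j^*$ is ever discarded is at most $1/16$.

**(4) The last iteration.** Condition on a history in which $j^*$ is retained. By parts (1) and (2), the mixture weight $\lambda$ of $j^*$ and the number of runs $m$ satisfy $\nu/(\lambda m)\le64\cdot32/31<81$. Lemma 1 and (A2) give

$$\mathbb E|\widehat P(y)-P(y)|\le11\Lambda z_{j^*}\le22\Lambda^3Z(y_\alpha),\qquad y\ge y_\alpha.$$

Put $\varepsilon=250\Lambda^3Z(y_\alpha)$ and $U=\widehat P+250\Lambda^3Z$. The function $U$ is nonincreasing and tends to zero.

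Except with probability $22/250$, we have $\widehat P(y_\alpha)\ge\alpha-\varepsilon$. Then $U(y_\alpha)\ge\alpha$, so $\widehat y\ge y_\alpha$.

If $3\varepsilon\ge\alpha$, this already gives $0\le\alpha-P(\widehat y)\le3\varepsilon$. Otherwise choose $y'>y_\alpha$ with $P(y')=\alpha-3\varepsilon$. Except with probability $22/250$, we have $\widehat P(y')\le\alpha-2\varepsilon$. Then $U(y')\le\alpha-\varepsilon$, so $\widehat y\le y'$ and the same bound holds.

The total failure probability is at most $1/16+44/250<1/4$. Finally, $3\varepsilon\le750\Lambda^4R_\nu$ by (A1), and $\psi_{n/L}\le\sqrt L\,\psi_n$. ∎

### A5 | Proof of Theorem 2

Let $\tau=\lfloor\sqrt{L/13}\rfloor$. Suppose first that $\tau<1/\eta$, so that $\sqrt L<\sqrt{13}/\eta$. Apply Proposition 1 to a simulator whose continuous output law does not depend on $x$. The alternative does not depend on $x$ either. Both have $R_n=\psi_n(\alpha)$, and $\kappa=1-\alpha\ge1/2$. The error bound $\eta R_n/6$ then proves the theorem.

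Assume from now on that $\tau\ge1/\eta\ge8$. Let $N=\min\{n,1/\alpha\}$ if $K=1$, and $N=n$ otherwise. Put $\rho=\sqrt{N/n}$. Then $M=\min\{N,1/(N\alpha^2)\}$ in all cases, and $\rho=1$ when $K\ge2$.

**(1) The tree.** Define integers by $\tau_0=\tau$, $S_0=1$ and

$$D_h=2^{h+2}\tau_h^2,\qquad S_{h+1}=1+D_hS_h,\qquad\tau_{h+1}=\frac2\eta\,\tau_h\Big(\frac{2\tau_h}\tau\Big)^{S_{h+1}}.$$

Take a rooted tree of height $K$ in which every node of height $h+1$ has $D_h$ children. A subtree of height $h$ has $S_h$ nodes. We claim that

$$8\tau_K^2S_K\le S_{K+1}\le M.\tag{A4}$$

The first inequality is immediate. For the second, write $u=S_{h+1}\ge1+4\tau^2\ge257$. Since $4\eta^{-2}<u$ and $D_h<u$,

$$S_{h+2}=1+8\eta^{-2}D_h\,(4\tau_h^2/\tau^2)^u\,u\le2u^3(4\tau_h^2/\tau^2)^u.$$

For $h=0$, this gives $S_2^2\le4u^616^u\le e^{3u}\le e^{13\tau^2}\le e^L$. For $h\ge1$, it gives $S_{h+2}^2\le4u^{2u+6}\le\exp(S_{h+1}^2)$.

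Thus $S_{K+1}^2$ is at most the $K$-fold exponential of $L$. Because $L>1$, no truncation is active in $L_K(M)$, and this exponential equals $M$. This proves (A4).

**(2) Failure modes.** Number the nodes $v=0,\dots,S_K-1$ in preorder, so that each node is immediately followed by its descendants. For the root, set $a_0=\sqrt N/2$ and $\zeta_0=2\alpha/\sqrt N$. By (A4), $a_0\ge\tau_K$. For a node $v\ge1$ of height $h$, set

$$a_v=\tau_h,\qquad\zeta_v=(2a_v/\tau)\,\zeta_{v-1}.$$

For every node, put

$$\mu_v=a_v\zeta_v,\qquad\gamma_v=a_v^2/N,\qquad\ell_v=\mu_v/\gamma_v.$$

Mode $v$ will occur with conditional probability about $\gamma_v$ on an input interval of length $\ell_v$. We have $\mu_0=\alpha$, $\zeta_v\ge2\zeta_{v-1}$, and $\ell_v/\ell_{v-1}=2a_{v-1}/\tau\ge2$.

If $v$ has height $h+1$, summing a geometric series gives

$$\sum_{v'\text{ a proper descendant of }v}\mu_{v'}\le\tau_h\Big(\frac{2\tau_h}\tau\Big)^{S_{h+1}}\zeta_v=\frac\eta2\tau_{h+1}\zeta_v\le\frac\eta2\mu_v.\tag{A5}$$

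By (A5) at the root and (A4), every $v\ge1$ satisfies $\ell_v\le N\mu_v\le2\tau_K\alpha\sqrt N\le1$. Also $\ell_0\le\ell_1$, and

$$\sum_v\gamma_v\le\frac14+\frac{S_K\tau_K^2}N\le\frac12.$$

The intervals $A_v=[1-\ell_v,\,1-\ell_v/2)$ are therefore disjoint subsets of $[0,1]$.

**(3) The simulators.** Given numbers $\epsilon_v\in[0,\eta]$, define

$$\pi_v(x)=\begin{cases}0,&x<1-\ell_v,\\(1-\epsilon_v)\gamma_v,&x\in A_v,\\ \gamma_v,&x\ge1-\ell_v/2.\end{cases}$$

At input $x$, with probability $\pi_v(x)$ the output is uniform on *slot* $v$, the interval $(S_K-v-1,\,S_K-v]$. With the remaining probability, which is at least $1/2$, it is uniform on $(-1,0]$. The metamodel is the simulator with all $\epsilon_v=0$.

Let $H_v$ and $H$ be the survival functions of these uniform laws. Then

$$s(x;y)=H(y)+\sum_v\pi_v(x)\big(H_v(y)-H(y)\big),\qquad H_v\ge H.$$

Hence $s$ is nondecreasing in $x$ and $(1-\eta)g\le s\le g$, and both assumptions hold. Slot $v$ has total probability $\mu_v(1-\epsilon_v/2)$.

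For a leaf $f$ with path $v_0=0,v_1,\dots,v_K=f$ and a bit $b\in\{0,1\}$, choose

$$\frac{\epsilon_{v_d}\mu_{v_d}}2=\sum_{v_d<v\le v_{d+1}}\mu_v-\frac{\mu_f}2\,\mathbb I(d=K-1)\quad(0\le d<K),\qquad\epsilon_f=b\eta\rho.\tag{A6}$$

Set all other $\epsilon_v$ to zero. By (A5), these values lie in $[0,\eta]$. For $d<K$, the value $\epsilon_{v_d}$ is determined by $v_{d+1}$ alone. Let $P_{f,b}$ denote the resulting POE.

**(4) The two bits require different estimates.** Summing (A6) over $d$ shows that slots $0,\dots,f-1$ have total probability $\alpha-\mu_f/2$. At $y=S_K-f-t$ with $0\le t\le1$, we therefore have

$$P_{f,b}(y)-\alpha=\mu_f\{t(1-b\eta\rho/2)-1/2\}.\tag{A7}$$

So the quantile lies in slot $f$, and $s(x;y_\alpha)\le\sum_{v\le f}\pi_v(x)\le1/2$. Subadditivity of the square root gives, for either bit,

$$R_n\le\sum_{v\le f}\ell_v\sqrt{\gamma_v/n}=\rho\sum_{v\le f}\zeta_v\le2\rho\zeta_f=2\rho\mu_f/\tau.\tag{A8}$$

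Let $r_f=\eta\rho\mu_f/16$, and suppose that $|P_{f,0}(y)-\alpha|\le r_f$. By (A7) and monotonicity, $y$ lies in slot $f$ with $t>1/4$. Then

$$P_{f,0}(y)-P_{f,1}(y)=t\eta\rho\mu_f/2>2r_f.$$

Thus no estimate has error at most $r_f$ for both bits.

**(5) The two bits are hard to distinguish for some leaf.** Fix a $K$-iteration procedure. Let $\mathbb P_{f,b}$ be the joint law of its randomization, inputs and outputs under simulator $(f,b)$.

Define a reference law $\mathbb Q_f$ by letting the simulator change between iterations. In iteration $k$, it uses the values $\epsilon_{v_0},\dots,\epsilon_{v_{k-1}}$ from (A6) and sets all other $\epsilon_v$ to zero. The law $\mathbb Q_f$ does not depend on $b$, and its simulator in iteration $k$ is determined by $v_k$. Consequently,

$$\text{under }\mathbb Q_f,\text{ the law of the inputs of iterations }1,\dots,d\text{ depends on }f\text{ only through }v_{d-1}.\tag{A9}$$

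In iteration $k$, the output laws under $\mathbb Q_f$ and $\mathbb P_{f,b}$ differ only at inputs in the sets $A_{v_d}$ with $d\ge k$. Take such an input, and write $v=v_d$. Probability $\epsilon_v\gamma_v$ is moved between slot $v$ and $(-1,0]$, and $\epsilon_v\le\eta\rho$ because $d\ge1$. The divergence for this run is at most

$$\frac{(\epsilon_v\gamma_v)^2}{(1-\epsilon_v)\gamma_v}+\frac{(\epsilon_v\gamma_v)^2}{1/2}\le4\epsilon_v^2\gamma_v\le\frac{\tau_{K-d}^2}{16n}.$$

Let $C_d(v)$ count the runs made in $A_v$ during iterations $1,\dots,d$. The chain rule yields

$$\mathrm{KL}(\mathbb Q_f\,\|\,\mathbb P_{f,b})\le\sum_{d=1}^K\frac{\tau_{K-d}^2}{16n}\,\mathbb E_{\mathbb Q_f}[C_d(v_d)].$$

Now choose $f$ uniformly among the leaves. Given $v_{d-1}$, the node $v_d$ is uniform among $D_{K-d}$ children, whose sets $A_v$ are disjoint. By (A9), the average of $\mathbb E_{\mathbb Q_f}[C_d(v_d)]$ is at most $n/D_{K-d}$. For each $b$, the average divergence is therefore at most

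$$\sum_{h=0}^{K-1}\frac{\tau_h^2}{16D_h}\le\frac1{32}.$$

By Pinsker's and Jensen's inequalities, the average of $\mathrm{TV}(\mathbb Q_f,\mathbb P_{f,b})$ is at most $1/8$. Hence some leaf has $\mathrm{TV}(\mathbb P_{f,0},\mathbb P_{f,1})\le1/4$.

By part (4), for this leaf and one of the two bits, the error exceeds $r_f$ with probability at least $3/8$. Finally, (A8), $\tau\ge\frac12\sqrt{L/13}$ and $\eta\le1/8$ give

$$r_f\ge\frac{\eta\tau}{32}R_n\ge\frac{\eta^2}{30}\sqrt L\,R_n.\qquad∎$$

### A6 | Proof of Proposition 2

Construct the levels with $\nu=n$. Where $G(y)>0$, the ratio $Z(y)/G(y)$ is the mean of $\psi_n(\overline H(T))/\overline H(T)$, where $T$ has density proportional to $p(y-t)\overline H(t)$. The function being averaged is nondecreasing in $T$. By log-concavity of $p$, these densities increase with $y$ in the likelihood ratio order. Thus $Z/G$ is nondecreasing.

The quantile belongs to the known interval $\mathcal Y=\{y:\alpha/\Lambda\le G(y)\le\Lambda\alpha\}$. For $y\le y'$ in $\mathcal Y$,

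$$Z(y)/Z(y')\le G(y)/G(y')\le\Lambda^2<B.$$

So $\mathcal Y$ contains at most one threshold $\theta_j$, and $j^*$ has at most two possible values. Run Step 4 on these levels with all $n$ runs. Then $\nu/(\lambda m)\le2$, and part (4) of Section A4 applies. ∎

### A7 | Proof of Proposition 3

Here $s(x;y)=\min\{1,e^{-3(y-x)/2}\}$, and $P(y)=3e^{-y}-2e^{-3y/2}\ge e^{-y}$ for $y\ge0$. Substitute $t=y_\alpha-x$ in (3), and put $t_0=\frac23\ln n$. Then

$$R_n\le\alpha\Big(\int_{-\infty}^0\frac{e^t}{\sqrt n}\,dt+\int_0^{t_0}\frac{e^{t/4}}{\sqrt n}\,dt+\int_{t_0}^\infty e^{-t/2}\,dt\Big)\le6\alpha n^{-1/3}.$$

For any $\theta$ and $\delta_k$, the function $\widetilde s$ in (2) satisfies $\widetilde s(0)\le\widetilde s(x)\le e^{3x/2}\widetilde s(0)$. The factor multiplying $p$ in (2) lies between $\sqrt{\widetilde s/n_T}$ and $\sqrt{\widetilde s}$. Hence $\widetilde q(x)\le\sqrt n\,e^{-x/4}$.

Choose $y$ with $P(y)=c\alpha$. Then

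$$\int\widetilde q(x)s(x;y)\,dx\le\sqrt n\,\big(\tfrac45+4\big)e^{-y/4}\le5\sqrt n\,(c\alpha)^{1/4}.$$

There are at most $n$ inputs, each run at most $n$ times. Thus some output exceeds $y$ with probability at most $5n^{5/2}(c\alpha)^{1/4}$. If none does, then $\widehat y\le y$ and $P(\widehat y)\ge c\alpha$. ∎
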